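\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\muH}{\widehat{\mu}_{\mathrm{H}}}
\newcommand{\tv}{\tilde v}
\newcommand{\tm}{\tilde m}
\newcommand{\tS}{\tilde\Sigma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{The Hyv\"arinen scoring rule and the mean of a long-memory Gaussian time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency and efficiency results for score matching in Gaussian linear time series assume that the mean is known. We show that this assumption cannot be removed. Take a series of length $T$ with memory parameter $d\in(0,1/2)$ and a known, mildly regular spectral density. The Hyv\"arinen estimator of its mean has the optimal rate if and only if $d<1/4$, and is consistent if and only if $d<1/3$. For $d>1/4$ its variance is asymptotic to an explicit multiple of $T^{6d-2}$. For fractionally differenced white noise, the same limit law holds when $d$ and the innovation variance are estimated too, over a compact set.

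We then bound what modifying the rule can achieve. For $d>1/4$, the inverse Godambe information of a second order homogeneous rule with banded, bounded and non-degenerate weights is at least of order $T^{6d-2}$. Arbitrary corrections to the first and last $L$ rows of weights can lower this bound only to $T^{6d-2}L^{1-4d}$, an order attained for fractionally differenced white noise. In that model, the best limiting efficiency that a non-negative taper, chosen independently of $d$, can guarantee is exactly $4/5$. The semicircle taper attains it, and a taper that is not asymptotically semicircular guarantees nothing.
\end{abstract}

\section{Introduction}

Score matching (Hyv\"arinen (2005) \cite{Hyv}) fits a model without evaluating its normalising constant. It is minimum score estimation for a homogeneous proper scoring rule: see Parry {\em et al.} (2012) \cite{PDL} and Ehm and Gneiting (2012) \cite{EG}. Columbu {\em et al.} (2019) \cite{CMMD} applied it to Gaussian linear time series. They give a consistency theorem for general linear processes and an asymptotic normality theorem for ARMA processes, and their simulations show high efficiency for moving averages and for fractionally differenced white noise. Their model contains a mean $\mu$, but all these results take it to be known. The behaviour of the estimator of the complete parameter vector was raised as a question by Mameli {\em et al.} (2014) \cite{MMD}. Here we determine how far the results extend to an unknown mean under long memory.

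For other methods the mean causes little trouble. Adenstedt (1974) \cite{Ade} found the best linear unbiased estimator for fractionally differenced white noise; its variance has order $T^{2d-1}$. The sample mean is almost as good (Samarov and Taqqu (1988) \cite{ST}), and Dahlhaus (1995) \cite{Dah} gave an efficient weighted mean. For recent work see Takabatake {\em et al.} (2025) \cite{TYZ} and the survey of Ginovyan (2026) \cite{Gin}. Bardet and Tchabo Mbienkeu (2023) \cite{BT} point out that $\mu$ drops out of the infinite autoregression of a long-memory process, which suggests that a method based on conditional distributions will be sensitive to the ends of the sample. Naslidnyk {\em et al.} (2023) \cite{NKKM} met an end effect in cross-validation for the scale of a Brownian kernel. For independent observations, Koehler {\em et al.} (2022) \cite{KHR} related the efficiency of score matching to isoperimetry. To our knowledge, the thresholds and bounds below are new.

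We prove three things. First, the Hyv\"arinen estimator of the mean loses the optimal rate at $d=1/4$ and loses consistency at $d=1/3$; beyond $1/3$ it gets worse as the series gets longer. We show this for a class of known spectral densities, and for fractionally differenced white noise with all parameters unknown. Secondly, a matching lower bound holds for a class of rules that act at short range in time. It also covers pseudo-likelihood, and it says how many observations an end correction must involve. Thirdly, for fractionally differenced white noise we solve the minimax problem for tapers of the score.

Section~2 describes the scoring rules and Section~3 states the results. Section~4 works out the three models used in \cite{CMMD}, and Section~5 concludes. The proofs are in the Appendices.

\section{Scoring rules}

\subsection{Homogeneous rules of order two}

Let $Q$ have a smooth positive density $q$ on $\R^T$, and put $s(x)=\nabla\ln q(x)$. Let $\Phi(x,s)$ be smooth and convex in $s$, with derivatives of at most polynomial growth. The construction of \cite{PDL,EG}, written in $T$ variables, gives the rule
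\begin{equation}\label{rule}
S_\Phi(x,Q)=s(x)'\nabla_s\Phi\{x,s(x)\}-\Phi\{x,s(x)\}+\dv_x\big[\nabla_s\Phi\{x,s(x)\}\big].
\end{equation}
It does not involve the normalising constant. When boundary terms vanish, as they do for Gaussian distributions, integration by parts and convexity show that it is proper.

The choice $\Phi=\frac12\|s\|^2$ gives the Hyv\"arinen score. We call the rule {\em quadratic} if $\Phi=\frac12s'Ws$ for a positive semidefinite matrix $W$, and {\em tapered} if moreover $W=\diag(w_1,\dots,w_T)$. Weights depending on the value of an observation are familiar in score matching (Yu {\em et al.} (2019) \cite{YDS}). Ours depend on its position in time, like the data tapers of Dahlhaus and K\"unsch (1987) \cite{DK}.

\subsection{Estimation of a Gaussian mean}

Let $Y\sim N(\mu\one,\Sigma)$, with $\Sigma$ known, and write
\[
v=\Sigma^{-1}\one,\qquad m_k=\one'\Sigma^{-k}\one .
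\]
The maximum likelihood estimator $v'Y/m_1$ has variance $1/m_1$.

Put $W(x)=\nabla_s^2\Phi\{x,s(x)\}$. We call $W=\E\,W(Y)$ the {\em weight matrix} of the rule, and set $u=Wv$. Since $\partial s/\partial\mu=v$, the estimating function of \eqref{rule} is
\[
U(x)=\partial S_\Phi/\partial\mu=q(x)^{-1}\dv\{q(x)W(x)v\}.
\]
Integration by parts gives $\E U=0$ and $\E\{U\,a'(Y-\mu\one)\}=-a'u$ for all $a\in\R^T$. Taking $a=v$ shows that the sensitivity is $u'v$. Taking $a=\Sigma^{-1}u$ and using the Cauchy--Schwarz inequality shows that $\E U^2\ge u'\Sigma^{-1}u$. Thus the Godambe information $G=(u'v)^2/\E U^2$, taken to be $0$ if $u=0$, satisfies
\begin{equation}\label{god}
G\le\frac{(u'v)^2}{u'\Sigma^{-1}u}\le m_1 .
\end{equation}
Under the usual regularity conditions, $1/(nG)$ is the asymptotic variance of the estimator based on the total score of $n\to\infty$ independent series. We write $\ARE=G/m_1$.

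For a quadratic rule the first inequality in \eqref{god} is an equality. The minimum score estimator from a single series is then $u'\Sigma^{-1}Y/u'v$, and its distribution is exactly $N(\mu,1/G)$. In particular the Hyv\"arinen estimator is
\begin{equation}\label{muH}
\muH=\frac{\one'\Sigma^{-2}Y}{\one'\Sigma^{-2}\one}\sim N(\mu,V_T),\qquad V_T=\frac{m_3}{m_2^2}.
\end{equation}

\section{Gaussian linear time series with unknown mean}

Throughout, $z=e^{i\omega}$, and an integral written without a measure is $(2\pi)^{-1}\int_{-\pi}^{\pi}\cdots\,d\omega$. Let $Y=(y_1,\dots,y_T)'$ come from a stationary Gaussian process with mean $\mu$ and autocovariances $\int z^kf$. We use the following long-memory condition.

\begin{quote}
{\bf (LM)} $f=f_dh$, where $f_d=|1-z|^{-2d}$ and $0<d<1/2$. The function $h$ is even, measurable and bounded away from $0$ and $\infty$, and $|h(\omega)-h(0)|\le C|\omega|^{\varrho}$ for some $\varrho>1/2$.
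\end{quote}

This covers the causal invertible ARFIMA$(p,d,q)$ processes with $0<d<1/2$, and fractional Gaussian noise with Hurst index $d+1/2$. The case $h\equiv\sigma^2$ is fractionally differenced white noise, ARFIMA$(0,d,0)$. Under (LM), $1/m_1\asymp T^{2d-1}$.

We write $\tau_t=\min(t,T+1-t)$, $x_t=t/(T+1)$ and $(a)_n=a(a+1)\cdots(a+n-1)$. For $\beta\ge0$ with $\beta>2d-1/2$, define $\eff_\beta(d)\in(0,1]$ by
\begin{equation}\label{series}
\frac1{\eff_\beta(d)}=\sum_{n=0}^\infty\Big(1+\frac{4n}{1-2d}\Big)
\left\{\frac{(d-\beta)_n\,(\frac12)_n}{(\frac32-2d+\beta)_n\,(1-d)_n}\right\}^2 .
\end{equation}

\subsection{Asymptotic results for a single time series}

\begin{theorem}\label{th1}
Suppose that $f$ is known and satisfies {\rm(LM)}, and let $T\to\infty$.
\begin{enumerate}
\item[\rm(i)] If $d<1/4$, then $m_1V_T\to1/\eff_0(d)\in(1,\infty)$.
\item[\rm(ii)] If $d=1/4$, then $V_T\asymp T^{-1/2}\log T$.
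\item[\rm(iii)] If $d>1/4$, then
\[
T^{2-6d}\,V_T\to h(0)^3\left\{\frac{\Gamma(1-d)\Gamma(2-4d)}{\Gamma(1-2d)}\right\}^2\int\frac1{|1-z|^2f^2}\in(0,\infty).
\]
\end{enumerate}
Hence $\muH$ has the rate of the maximum likelihood estimator if and only if $d<1/4$, and is consistent if and only if $d<1/3$.
\end{theorem}

The cause is the shape of $v$. For ARFIMA$(0,d,0)$ its entries have order $T^{-d}\tau_t^{-d}$, with a cusp at each end of the sample. The middle of the sample contributes order $T^{1-6d}$ to $m_3=v'\Sigma^{-1}v$, and the cusps contribute order $T^{-2d}$. The cusps dominate when $d>1/4$, while $m_2$ keeps the order $T^{1-4d}$.

The failure persists for the estimator of the complete parameter vector.

\begin{theorem}\label{th2}
Let $(y_t)$ be {\rm ARFIMA}$(0,d,0)$ with mean $\mu$ and innovation variance $\sigma_0^2$. Let $\Theta\subset(0,\infty)\times(0,1/2)$ be a compact rectangle containing $(\sigma_0^2,d)$, and let $(\widehat\mu,\widehat\sigma^2,\widehat d)$ minimise the Hyv\"arinen score of $Y$ over $\R\times\Theta$. Then $(\widehat\sigma^2,\widehat d)\to(\sigma_0^2,d)$ in probability, and
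\[
V_T^{-1/2}(\widehat\mu-\mu)\xrightarrow{\mathcal D}N(0,1).
\]
In particular $\widehat\mu$ is inconsistent if $d\ge1/3$, and $|\widehat\mu|\to\infty$ in probability if $d>1/3$.
\end{theorem}

\subsection{A lower bound for short-range rules}

One might try to repair the estimator by changing $\Phi$, or by treating the ends of the series separately. Fix an integer $r\ge0$ and constants $c_0,C_0>0$. We say that $W$ has {\em short range beyond $L$} if every row $t$ with $\tau_t>L$ satisfies
\begin{equation}\label{short}
W_{tj}=0\ \text{ for }|j-t|>r,\qquad |W_{tj}|\le C_0,\qquad \sum_jW_{tj}\ge c_0 .
\end{equation}
No condition is placed on the first and last $L$ rows, and the rule may depend on $T$ and $f$.

\begin{theorem}\label{th3}
Suppose that $f$ satisfies {\rm(LM)} with $d>1/4$. There is $c=c(f,r,c_0,C_0)>0$ such that, for all integers $1\le L\le T$ and every rule \eqref{rule} whose weight matrix has short range beyond $L$,
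\begin{equation}\label{lower}
1/G\ \ge\ c\,T^{6d-2}L^{1-4d}.
\end{equation}
For {\rm ARFIMA}$(0,d,0)$, the taper $w_t=\min(1,\tau_t/L)$ attains this bound up to a factor independent of $T$ and $L$.
\end{theorem}

For quadratic rules in this class and $d\ge1/3$, consistency therefore requires
\[
L\big/T^{(6d-2)/(4d-1)}\to\infty .
\]
For every $d>1/4$, the optimal rate requires $L\asymp T$.

Here are three examples with $L=1$. The diagonal entries $\Sigma^{tt}$ of $\Sigma^{-1}$ lie between $1/\int f$ and $1/\inf f$. The pseudo-likelihood estimator of $\mu$ (Besag (1975) \cite{Bes}) is the tapered estimator with $w_t=1/\Sigma^{tt}$. Minimising the sum of squared leave-one-out residuals gives $w_t=1/(\Sigma^{tt})^2$. Both estimators are thus inconsistent for $d\ge1/3$. The bound also applies to $\Phi=\sum_t\chi(x_t,s_t)$ for any fixed $\chi$ with $\partial_s^2\chi>0$, such as $\ln\cosh s$. Indeed $W$ is then diagonal, and $W_{tt}$ is a positive continuous function of $\Sigma^{tt}$.

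\subsection{The best taper}

By Theorem~\ref{th3} a good taper has to act on a positive fraction of the sample. Consider ARFIMA$(0,d,0)$ and any array $w=(w_{t,T})$ of non-negative weights that do not depend on $d$, with $\sum_tw_{t,T}>0$. Its guaranteed efficiency is
\[
\eff(w)=\inf_{0<d<1/2}\ \liminf_{T\to\infty}\ \ARE .
\]
Let $\nu_T$ be the probability measure on $[0,1]$ with mass proportional to $w_{t,T}$ at $x_t$.

\begin{theorem}\label{th4}
For {\rm ARFIMA}$(0,d,0)$, every such array has $\eff(w)\le4/5$. Equality holds for the semicircle taper
\[
w_{t,T}=\sqrt{t(T+1-t)},
\]
whose $\ARE$ converges to $\eff_{1/2}(d)>4/5$ for each $d\in(0,1/2)$. Moreover, $\eff(w)=0$ unless $\nu_T$ converges weakly to the law with density $(8/\pi)\sqrt{x(1-x)}$.
\end{theorem}

\section{Examples}

We take unit innovation variance. All the values below come from exact formulas.

\subsection{First order autoregressive models}

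With autoregressive parameter $\phi$, $\epsilon=1-\phi$ and $T\ge3$, we have $v=(\epsilon,\epsilon^2,\dots,\epsilon^2,\epsilon)'$ and
\[
m_3=(1-\phi^2)\epsilon^2+(\epsilon^2-\phi\epsilon)^2+(T-3)\epsilon^6+(\epsilon-\phi\epsilon^2)^2 .
\]
For fixed $\phi$ the $\ARE$ tends to $1$, but it may do so slowly. At $T=50$ and $\phi=0.9$, one of the designs in \cite{CMMD}, $V_T\approx27.0$. The maximum likelihood estimator has variance $1.47$, and a single observation has variance $5.26$.

\subsection{First order moving average models}

Let the moving average parameter be $\alpha=1$, and let $T=2k-1$. For $i\le j$ the $(i,j)$ entry of $\Sigma^{-1}$ is $(-1)^{i+j}i(2k-j)/(2k)$, and $v=(\frac12,0,\frac12,\dots,0,\frac12)'$. Hence $m_1=k/2$, $m_2=k/4$ and $m_3=k(k^2+2)/24$, so that
\[
V_T=\frac{T+1}{3}+\frac{8}{3(T+1)},\qquad \frac1{m_1}=\frac4{T+1}.
\]
By continuity, $\sup_{|\alpha|<1}V_T>T/3$ for odd $T$. Thus $\muH$ is not uniformly consistent over the invertible models.

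\subsection{Fractionally differenced white noise}

Here the integral in Theorem~\ref{th1}(iii) equals $\Gamma(4d-1)/\Gamma(2d)^2$. At $d=1/3$,
\[
V_T\to\Gamma(2/3)^2/\Gamma(1/3)\approx0.68 .
\]
At $d=0.4$, $V_T$ grows like $T^{0.4}$, while the optimal variance decays like $T^{-0.2}$. The taper $\min(1,\tau_t/L)$ is then consistent exactly when $L/T^{2/3}\to\infty$.

\subsection{Discussion}

For any spectral density bounded away from zero, $m_3\le m_2/\inf f$ and $m_2\ge m_1^2/T$. Therefore $V_T\le T/(m_1^2\inf f)$, which is $O(1/T)$ for each fixed causal invertible ARMA process. The failures above come from long memory and from the boundary of invertibility. They occur in the two families for which \cite{CMMD} found score matching to work best when the mean is known.

\section{Conclusions}

Under (LM), Hyv\"arinen estimation of the mean is consistent exactly for $d<1/3$, and rules with short-range weights cannot improve the order of its variance. For ARFIMA$(0,d,0)$ a semicircle taper restores the optimal rate for all $d$, with the best guaranteed efficiency available to a taper that does not depend on $d$.

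The restrictions on the rules are needed. The long-range matrix $W=\one\one'$ reproduces the maximum likelihood estimator of $\mu$, and in the ARFIMA$(0,d,0)$ model so does the $d$-dependent taper $w_t=1/v_t$. For non-quadratic rules, Theorem~\ref{th3} bounds the Godambe information and does not give the distribution of the estimator from one series. We have treated joint estimation only for the untapered score in the ARFIMA$(0,d,0)$ model.

\section*{Appendix: Preliminary results}

Multiplying $f$ by a constant multiplies $V_T$ by that constant, so we take $h(0)=1$. A tilde marks quantities computed for $f_d$. The constants $c,C>0$ do not depend on $T$ or $L$. For $a\in\R^T$ put $a(z)=\sum_ta_tz^{t-1}$, so that $a'\Sigma a=\int|a(z)|^2f$. In particular $\Sigma\ge cI$. If $g\in\R^T$ and the function $\mathcal G$ has Fourier coefficients $g_1,\dots,g_T$ in orders $0,\dots,T-1$, then
\begin{equation}\label{var}
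g'\Sigma^{-1}g=\sup_{a\ne0}\frac{(a'g)^2}{a'\Sigma a}\le\int\frac{|\mathcal G|^2}{f}
\end{equation}
by the Cauchy--Schwarz inequality. Unless stated otherwise we take $\mathcal G=g(z)$. Set
\[
p_k=\frac{(1-d)_k}{k!},\qquad\kappa_k=\frac{(1-2d)_k}{k!},\qquad\gamma_0=\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}.
\]
We identify a vector in $\R^T$ with a function on $\{x_1,\dots,x_T\}$.

The formula for $\tv$ in the next lemma is Adenstedt's \cite{Ade}. The eigenvalue relation is a discrete form of a classical one of P\'olya and Szeg\H{o} (1931) \cite{PS}, and the factorisation in the proof is a case of the Duduchava--Roch formula. We claim no novelty for the lemma.

\begin{lemma}\label{l1}
We have $\tv_t=p_{t-1}p_{T-t}/\gamma_0$. Let $B_T$ be the probability measure with mass $\tv_t/\tm_1$ at $x_t$, and let $Q_{n,T}$, $0\le n<T$, be its orthonormal polynomials. Then $\tS\diag(\tv)Q_{n,T}=\kappa_nQ_{n,T}$, and for all $u\in\R^T$,
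\begin{equation}\label{spec}
\frac{u'\tS^{-1}u}{\tm_1}=\sum_{n<T}\frac1{\kappa_n}\Big(\int uQ_{n,T}\,dB_T\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Hosking (1981) \cite{Hos}, the centred process with spectral density $f_d$ has variance $\gamma_0$ and partial autocorrelations $d/(k-d)$, and the error of the best linear predictor of $y_{k+1}$ from $y_1,\dots,y_k$ is
\[
\sum_{j=0}^k\frac{(-d)_j}{j!}\,\frac{p_{k-j}}{p_k}\,y_{k+1-j}.
\]
These errors are uncorrelated, with variances $\gamma_0\prod_{j=1}^k\{1-d^2/(j-d)^2\}=\gamma_0\kappa_k/p_k^2$.

Index coordinates by $k=0,\dots,T-1$. Let $D_c=\diag\{(c)_k/k!\}$, and let $A$ be the lower triangular Toeplitz matrix that multiplies generating functions by $(1-z)^{-d}$. We have just seen that $A^{-1}D_{1-d}Y$ has covariance $\gamma_0D_{1-2d}$, so
\[
\tS=\gamma_0D_{1-d}^{-1}AD_{1-2d}A'D_{1-d}^{-1}.
\]
Let $J$ reverse the coordinates, so that $A'=JAJ$, and put $D=D_{1-d}JD_{1-d}J/\gamma_0$. Since $D_1=I$,
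\[
\tS D=(D_{1-d}^{-1}AD_{1-2d})\,J\,(D_1^{-1}AD_{1-d})\,J .
\]
The matrix $D_c$ maps the polynomial $k\mapsto(c+k)_n/(c)_n$ to the coefficient sequence of $(1-z)^{-c-n}$. Thus $D_{c+d}^{-1}AD_c$ preserves the degree $n$ of a polynomial and multiplies its leading coefficient by $(c)_n/(c+d)_n$. It follows that $\tS D$ preserves the degree and multiplies the leading coefficient by $\kappa_n$.

For $n=0$ this says that $\tS D\one=\one$, so $D=\diag(\tv)$. Finally $\tS D$ is self-adjoint in $L^2(B_T)$, so it is diagonal in the basis $(Q_{n,T})$, and \eqref{spec} follows.
\end{proof}

Put $r_t=t^d\,\Gamma(t-d)/\Gamma(t)$. Then $r_t=1+O(t^{-1})$, $r_{t+1}-r_t=O(t^{-2})$, and
\begin{equation}\label{vshape}
\tv_t=\frac{r_t\,r_{T+1-t}\,\{x_t(1-x_t)\}^{-d}}{\Gamma(1-2d)(T+1)^{2d}} .
\end{equation}
Consequently, uniformly for $d$ in compact subsets of $(0,1/2)$,
\begin{equation}\label{vbound}
\tv_t\asymp T^{-d}\tau_t^{-d},\qquad|\tv_{t+1}-\tv_t|\le CT^{-d}\tau_t^{-d-1}.
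\end{equation}
Also $B_T$ converges weakly to the Beta$(1-d,1-d)$ law $B$. Hence each $Q_{n,T}$ converges uniformly on $[0,1]$ to the corresponding orthonormal polynomial $Q_n$ of $B$, leading coefficients being taken positive. Multiplying generating functions, and taking Riemann sums in \eqref{vshape}, we get
\begin{equation}\label{m12}
\tm_1=\frac1{\gamma_0}\sum_{k<T}\kappa_k\asymp T^{1-2d},\qquad\tm_2\sim\frac{T^{1-4d}}{\Gamma(2-4d)} .
\end{equation}

For $0<b<1$ and $g\in\R^T$, let $N_b(g)$ be the least $N$ such that $|g_t|\le N\tau_t^{-b}$ for $t\le T$ and $|g_{t+1}-g_t|\le N\tau_t^{-b-1}$ for $t<T$.

\begin{lemma}\label{l2}
We have $|g(z)|\le CN_b(g)\min(T,|\omega|^{-1})^{1-b}$. Under {\rm(LM)},
\[
g'\Sigma^{-1}g\le CN_b(g)^2\times
\begin{cases}T^{1-2b-2d},&b+d<1/2,\\ \log(2T),&b+d=1/2,\\ 1,&b+d>1/2.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $N_b(g)=1$ and $\ell=\min(T,|\omega|^{-1})$. The terms of $g(z)$ with $\tau_t\le\ell$ contribute at most $C\ell^{1-b}$. If any terms remain, then $\ell=|\omega|^{-1}$, and summation by parts bounds their sum by $C\ell^{-b}/|\omega|=C\ell^{1-b}$. For the second claim use \eqref{var} and $1/f\le C|\omega|^{2d}$.
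\end{proof}

\begin{lemma}\label{l3}
Under {\rm(LM)}, put $\zeta=v-\tv$. Then $\zeta'\Sigma\zeta$, $\|\zeta\|^2$ and $\zeta'\Sigma^{-1}\zeta$ are all $O(T^{-2d})$. Moreover $m_1\sim\tm_1$ and $m_2\sim\tm_2$.
\end{lemma}

\begin{proof}
Since $\Sigma\zeta=(\tS-\Sigma)\tv$, we may apply \eqref{var} to $g=\Sigma\zeta$ with $\mathcal G=\tv(z)f_d(1-h)$. By \eqref{vbound} and Lemma~\ref{l2}, $|\tv(z)|^2f_d\le CT^{-2d}\omega^{-2}$. Hence
\[
\zeta'\Sigma\zeta\le\int|\tv(z)|^2f_d\frac{(1-h)^2}h\le CT^{-2d}\int|\omega|^{2\varrho-2}\le CT^{-2d}.
\]
The other two bounds follow from $\Sigma\ge cI$. Next, $|m_1-\tm_1|=|\tv'\tS\zeta|\le C\tm_1^{1/2}T^{-d}=o(\tm_1)$, and $\|\zeta\|^2=o(\tm_2)$ because $d<1/2$.
\end{proof}

\begin{lemma}\label{l4}
Let $\beta\ge0$, $\beta>2d-1/2$ and $g(x)=\{x(1-x)\}^{\beta-d}$. Then
\begin{equation}\label{geg}
\sum_{n\ge0}\frac1{\kappa_n}\left(\frac{\int gQ_n\,dB}{\int g\,dB}\right)^2=\frac1{\eff_\beta(d)}<\infty .
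\end{equation}
If {\rm(LM)} holds and $u_t=\{x_t(1-x_t)\}^\beta\tv_t$, then $\tm_1\,u'\Sigma^{-1}u/(u'\tv)^2\to1/\eff_\beta(d)$.
\end{lemma}

\begin{proof}
Put $\lambda=1/2-d$ and $\lambda'=1/2-2d+\beta>0$. In the variable $2x-1$, the probability measures $B$ and $g\,dB/\int g\,dB$ are the Gegenbauer weights with indices $\lambda$ and $\lambda'$. The norm and connection formulas for Gegenbauer polynomials (\cite{DLMF}, \S18.3 and \S18.18(iv)) give
\[
\int(C_n^\lambda)^2dB=\frac{\lambda\kappa_n}{n+\lambda},\qquad
\frac{\int gC^\lambda_{2n}\,dB}{\int g\,dB}=\frac{(\lambda)_n(\lambda-\lambda')_n}{n!\,(\lambda'+1)_n}.
\]
The odd terms vanish by symmetry, and $\kappa_{2n}=(\lambda)_n(\lambda+\frac12)_n/\{n!\,(\frac12)_n\}$. Substitution gives the series \eqref{series}. Its terms are $O(n^{8d-4\beta-3})$, so it converges.

For the second claim, use \eqref{vshape} to rescale $u$ so that $u_t=g(x_t)r_tr_{T+1-t}$. Choose $b$ with $\max(0,d-\beta)<b<1/2-d$. Define norms by $\|a\|_*^2=a'\Sigma^{-1}a/\tm_1$ and $\|a\|_\circ^2=a'\tS^{-1}a/\tm_1$. By Lemma~\ref{l2}, both are at most $CT^{-b}N_b(a)$.

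The estimates for $r_t$ give $T^{-b}N_b(u-g)\le C\max_t(\tau_t/T)^{b+\beta-d}/\tau_t\to0$. For a continuously differentiable function $k$ on $(0,1)$,
\[
T^{-b}N_b(k)\le C\sup_x\{x(1-x)\}^b\big\{|k(x)|+x(1-x)|k'(x)|\big\}.
\]
In the norm on the right, $g$ is a limit of polynomials: cut it off smoothly near $0$ and $1$, and then approximate in $C^1[0,1]$. So for each $\varepsilon>0$ there is a polynomial $P$ such that
\begin{equation}\label{approx}
\|u-P\|_*+\|u-P\|_\circ\le\varepsilon\quad\text{for all large }T.
\end{equation}
Each term of \eqref{spec} converges, since $\int uQ_{n,T}\,dB_T\to\int gQ_n\,dB$ by dominated convergence. By \eqref{approx}, the terms with $n>\deg P$ sum to at most $\varepsilon^2$. Hence $\|u\|_\circ^2\to\sum_n(\int gQ_n\,dB)^2/\kappa_n$. Also $u'\tv/\tm_1\to\int g\,dB$.

It remains to show that $\|P\|_*-\|P\|_\circ\to0$ for each polynomial $P$. Put $a=\tS^{-1}P$. By Lemma~\ref{l1}, $|a_t|\le C\tv_t$, so $a'\tS a=O(\tm_1)$ and $\|a\|^2=O(\tm_2)=o(\tm_1)$. Since $h$ is continuous at $0$ and $f_d$ is bounded outside each neighbourhood of $0$,
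\[
\int|a(z)|^2f_d\,h^{\pm1}=a'\tS a+o(\tm_1).
\]
Finally, \eqref{var} with $\mathcal G=a(z)f_d$ gives $2a'\tS a-a'\Sigma a\le P'\Sigma^{-1}P\le\int|a(z)|^2f_d/h$.
\end{proof}

\section*{Appendix: Proof of Theorem \ref{th1}}

Lemma~\ref{l3} and \eqref{m12} determine $m_1$ and $m_2$. We need $m_3=v'\Sigma^{-1}v$.

\paragraph{(i)} Lemma~\ref{l4} with $\beta=0$ gives $\tv'\Sigma^{-1}\tv\sim\tm_2^2/\{\tm_1\eff_0(d)\}\asymp T^{1-6d}$. Since $\zeta'\Sigma^{-1}\zeta=O(T^{-2d})=o(T^{1-6d})$, the same asymptotic formula holds for $m_3$.

\paragraph{(ii)} Here $m_2\to1$, and Lemmas~\ref{l2} and~\ref{l3} give $m_3\le CT^{-1/2}\log T$. For the reverse inequality take $a_t=\tau_t^{-3/4}$. Lemma~\ref{l2} gives $a'\Sigma a\le C\log T$. Also $a'\tv\ge cT^{-1/4}\log T$ and $|a'\zeta|\le CT^{-1/4}$. Now \eqref{var} yields $m_3\ge cT^{-1/2}\log T$ for large $T$.

\paragraph{(iii)} Let $\varphi_k$ be the orthonormal polynomials on the unit circle for the weight $f$; their coefficients are real. Put $\varphi_k^*(z)=z^k\varphi_k(1/z)$ and $\delta_k=\varphi_k(1)^2>0$. Let $\psi$ be the outer function with $|\psi|^2=f$ and $\psi(0)>0$. We use the Christoffel--Darboux formula and Szeg\H{o}'s theorem (Simon (2005) \cite{Sim}, Theorems 2.2.7 and 2.4.1):
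\[
(1-z)\sum_{k<T}\varphi_k(1)\varphi_k(z)=\varphi_T(1)\{\varphi_T^*(z)-\varphi_T(z)\},\qquad\int|\psi\varphi_T^*-1|^2\to0 .
\]
The equation $\Sigma v=\one$ says that $v(z)$ is the reproducing kernel at $1$, namely $\sum_{k<T}\varphi_k(1)\varphi_k(z)$. Thus $m_1=\sum_{k<T}\delta_k$, and
\[
\frac{v(z)}{\varphi_T(1)}=F_T+z^{T-1}\overline{F_T},\qquad F_T=\frac{\varphi_T^*}{1-z}.
\]
Put $F=1/\{(1-z)\psi\}$ and $Z_T=F+z^{T-1}\overline F$. For each $\varepsilon>0$, Szeg\H{o}'s theorem gives
\begin{equation}\label{away}
\int_{|\omega|>\varepsilon}\Big|\frac{v(z)}{\varphi_T(1)}-Z_T\Big|^2f\to0 .
\end{equation}

We first find the size of $\delta_T$. Let $I_\varepsilon=\int_{|\omega|>\varepsilon}|1-z|^{-2}$ and $I^h_\varepsilon=\int_{|\omega|>\varepsilon}h|1-z|^{-2}$. Apply \eqref{away} to both $f$ and $f_d$, and use the Riemann--Lebesgue lemma for the cross terms. This gives
\[
\int_{|\omega|>\varepsilon}|v(z)|^2f\sim2\delta_TI_\varepsilon,\qquad
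\int_{|\omega|>\varepsilon}|\tv(z)|^2f\sim2\tilde\delta_TI^h_\varepsilon .
\]
By \eqref{m12}, $\tilde\delta_T=\kappa_T/\gamma_0\asymp T^{-2d}$. By Lemma~\ref{l3}, the square roots of the two integrals differ by at most $C\tilde\delta_T^{1/2}$, with $C$ independent of $\varepsilon$. Therefore
\[
\limsup_T\big|(\delta_T/\tilde\delta_T)^{1/2}-(I^h_\varepsilon/I_\varepsilon)^{1/2}\big|\le CI_\varepsilon^{-1/2}.
\]
As $\varepsilon\to0$, $I_\varepsilon\to\infty$ and $I_\varepsilon^h/I_\varepsilon\to1$. Hence
\begin{equation}\label{delta}
\delta_T\sim\tilde\delta_T\sim\frac{\Gamma(1-d)^2}{\Gamma(1-2d)^2}\,T^{-2d}.
\end{equation}

Next we treat low frequencies. On $|\omega|\le\varepsilon$ we have $1/f\le C\varepsilon^{4d}f$. Using Lemma~\ref{l2} for $\tv$ and Lemma~\ref{l3} for $\zeta$, and recalling that $d>1/4$, we obtain
\[
\int_{|\omega|\le\varepsilon}\frac{|v(z)|^2/\delta_T+|Z_T|^2}{f}\le C\int_{|\omega|\le\varepsilon}|\omega|^{4d-2}+C\varepsilon^{4d}\le C\varepsilon^{4d-1}.
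\]
Combine this with \eqref{away} and the bound $1/f\le Cf$. With $\xi=F/f\in L^2(f)$, we get
\[
\frac{v(z)}{\varphi_T(1)f}=\xi+z^{T-1}\overline\xi+o(1)\quad\text{in }L^2(f).
\]

Let $\Pi_T$ be the orthogonal projection of $L^2(f)$ onto the polynomials of degree less than $T$, and let $\Pi_\infty$ be its strong limit. The vector $a=\Sigma^{-1}v$ satisfies $a(z)=\Pi_T\{v(z)/f\}$, so $m_3=a'\Sigma a$ is the squared norm of this projection. The map $k\mapsto z^{T-1}\overline k$ is an antilinear isometry that preserves the range of $\Pi_T$, so it commutes with $\Pi_T$. Using the Riemann--Lebesgue lemma again,
\[
\frac{m_3}{\delta_T}=\big\|\Pi_\infty\xi+z^{T-1}\overline{\Pi_\infty\xi}\big\|^2_{L^2(f)}+o(1)\to2\|\Pi_\infty\xi\|^2_{L^2(f)} .
\]
Since $\psi$ is outer, multiplication by $\psi$ is an isometry from $L^2(f)$ onto $L^2$ that takes the range of $\Pi_\infty$ onto the Hardy space. The limit is therefore $2\sum_{k\ge0}|b_k|^2$, where the $b_k$ are the Fourier coefficients of $\psi\xi=1/\{(1-z)f\}$. Replacing $\omega$ by $-\omega$ multiplies this function by $-z$, so $b_{-1-k}=-b_k$. Consequently
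\[
\frac{m_3}{\delta_T}\to\sum_{k\in\mathbb Z}|b_k|^2=\int\frac1{|1-z|^2f^2}.
\]
Together with \eqref{delta}, \eqref{m12} and Lemma~\ref{l3}, this proves (iii). \qed

\section*{Appendix: Proof of Theorem \ref{th2}}

By equivariance take $\mu=0$. Write $\theta=(\sigma^2,b)$ for a point of $\Theta$, and $\theta_0=(\sigma_0^2,d)$. Let $\Sigma_b$ be the covariance matrix for $f_b$, and put $v^{(b)}=\Sigma_b^{-1}\one$ and $K_\theta=\Sigma_b^{-1}/\sigma^2$. The Hyv\"arinen score is
\[
H(m,\theta)=-\tr K_\theta+\tfrac12\|K_\theta(Y-m\one)\|^2 .
\]
It is minimised over $m$ at $\widehat\mu(b)=v^{(b)\prime}\Sigma_b^{-1}Y/\|v^{(b)}\|^2$.

\paragraph{Derivative bounds.} A dot denotes $\partial/\partial b$. Uniformly on $\Theta$, for $T\ge2$,
\begin{equation}\label{deriv}
\Sigma_b\ge\tfrac12I,\qquad\pm\dot\Sigma_b\le C(\log T)\Sigma_b,\qquad\|\Sigma_d\|\le CT^{2d}.
\end{equation}
The first bound holds because $f_b\ge1/2$. For the second, choose $A$ with $A(1-2b)>1$ on $\Theta$. On $|\omega|\ge T^{-A}$ we have $|\dot f_b|\le C(\log T)f_b$. The other frequencies contribute at most $C\|a\|^2$ to $\int|a(z)|^2|\dot f_b|$, since $|a(z)|^2\le T\|a\|^2$. Splitting at $|\omega|=1/T$ gives the third bound in the same way.

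By Lemma~\ref{l1}, $\dot v^{(b)}_t=\ell_tv^{(b)}_t$, where
\begin{equation}\label{ell}
|\ell_t|\le C\log T,\qquad|\ell_{t+1}-\ell_t|\le C/\tau_t .
\end{equation}
For a continuously differentiable random function $X$ on an interval $\mathcal I\ni d$, we shall use
\begin{equation}\label{sob}
\E\sup_{b\in\mathcal I}|X(b)-X(d)|\le\int_{\mathcal I}\E|\dot X(b)|\,db .
\end{equation}

\paragraph{A rate for $\widehat d$.} We have $\min_mH(m,\theta)=H(0,\theta)-X_1(b)^2/(2\sigma^4)$, where $X_1(b)=v^{(b)\prime}\Sigma_b^{-1}Y/\|v^{(b)}\|$. By \eqref{deriv} and \eqref{ell}, $X_1$ and $\dot X_1$ are centred, with standard deviations $O(T^d\log T)$.

Also $H(0,\theta)-\E H(0,\theta)=X_2(b)/(2\sigma^4)$, where $X_2(b)$ is the centred version of $Y'\Sigma_b^{-2}Y$. The Frobenius norm satisfies $\|\Sigma_d\|_F^2\le\|\Sigma_d\|\tr\Sigma_d\le CT^{1+2d}$. Hence $X_2$ and $\dot X_2$ have standard deviations $O(T^{1/2+d}\log T)$. Finally,
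\[
\E H(0,\theta)-\E H(0,\theta_0)=\tfrac12\sigma_0^2\tr\{(K_\theta-K_{\theta_0})^2\Sigma_d\}\ge c\|K_\theta-K_{\theta_0}\|_F^2 .
\]
Apply \eqref{sob} to $X_1$ and $X_2$. Since $\widehat\theta=(\widehat\sigma^2,\widehat d)$ minimises $\min_mH(m,\theta)$, we obtain
\[
\|K_{\widehat\theta}-K_{\theta_0}\|_F^2=O_P(T^{1/2+d}\log^2T).
\]

Let $\Delta$ be the $(T-1)\times T$ differencing matrix. The norm of $\Delta\Sigma_b$ is bounded, because $(1-z)f_b$ is bounded. Therefore
\[
\|\Delta(\sigma^2\Sigma_b-\sigma_0^2\Sigma_d)\Delta'\|_F
=\sigma^2\sigma_0^2\|\Delta\Sigma_b(K_{\theta_0}-K_\theta)\Sigma_d\Delta'\|_F\le C\|K_\theta-K_{\theta_0}\|_F .
\]
Now $\sigma^2\Delta\Sigma_b\Delta'$ is the Toeplitz covariance matrix of the differenced series. That series has variance $\sigma^2\Gamma(3-2b)/\Gamma(2-b)^2$ and lag-one autocorrelation $(b-1)/(2-b)$. On $\Theta$, these two quantities determine $\theta$ in a Lipschitz manner, so the left side is at least $cT^{1/2}\|\theta-\theta_0\|$ for $T\ge3$. It follows that $\|\widehat\theta-\theta_0\|=o_P(T^{-\eta})$ for $\eta=(1-2d)/8$.

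\paragraph{The mean.} Let $\mathcal I_T$ be the set of admissible $b$ with $|b-d|\le T^{-\eta}$. On this interval \eqref{deriv} implies $c\Sigma_d\le\Sigma_b\le C\Sigma_d$. By \eqref{vbound} and \eqref{ell},
\[
\|v^{(b)}\|^2\asymp\tm_2,\qquad N_d(v^{(b)})\le CT^{-d},\qquad N_d(\dot v^{(b)})\le CT^{-d}\log T .
\]
In each of its three cases, the proof of Theorem~\ref{th1} shows that $\tm_3$ has the order of the bound that Lemma~\ref{l2} gives when $N_d(g)=T^{-d}$. Hence, writing $v$ for $v^{(b)}$,
\[
v'\Sigma_b^{-1}v\le C\tm_3,\qquad\dot v'\Sigma_b^{-1}\dot v\le C\tm_3\log^2T .
\]
Each of the three terms in
\[
\frac{\partial\widehat\mu(b)}{\partial b}=\frac{\dot v'\Sigma_b^{-1}Y}{\|v\|^2}-\frac{v'\Sigma_b^{-1}\dot\Sigma_b\Sigma_b^{-1}Y}{\|v\|^2}-\frac{2v'\dot v}{\|v\|^2}\,\widehat\mu(b)
\]
is therefore centred, with standard deviation at most $CV_T^{1/2}\log T$. By \eqref{sob},
\[
\sup_{b\in\mathcal I_T}|\widehat\mu(b)-\widehat\mu(d)|=O_P(V_T^{1/2}T^{-\eta}\log T).
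\]
Since $\widehat d\in\mathcal I_T$ with probability tending to one, and $\widehat\mu(d)\sim N(0,V_T)$, the theorem follows. \qed

\section*{Appendix: Proof of Theorem \ref{th3}}

Condition \eqref{short} is preserved when $L$ increases. At the cost of a constant we may thus assume $L\ge L_0$, for a large fixed $L_0$. If $L>T/8$, then \eqref{lower} follows from $G\le m_1\le CT^{1-2d}$. So let $L_0\le L\le T/8$, and put $u=Wv$.

Let $a$ be the indicator vector of $\{L<t\le2L\}$. For such $t$ and $|j-t|\le r$, \eqref{vbound} gives $\tv_j=\tv_t\{1+O(1/L)\}$. By \eqref{short} and Lemma~\ref{l3},
\[
a'u=a'W\tv+a'W\zeta\ge cL^{1-d}T^{-d}-CL^{1/2}T^{-d}\ge\tfrac12cL^{1-d}T^{-d},
\]
if $L_0$ is large enough. Also $a'\Sigma a\le C\int\min(L,|\omega|^{-1})^2|\omega|^{-2d}\le CL^{1+2d}$. Hence by \eqref{var},
\begin{equation}\label{energy}
u'\Sigma^{-1}u\ge cL^{1-4d}T^{-2d}.
\end{equation}

Next we bound $u'v$, without any control on the end entries of $u$. Let $M=\{t:\tau_t>L\}$. Let $K_M$ be the inverse covariance matrix of $(y_t)_{t\in M}$, padded with zeros to size $T\times T$. By the formula for a partitioned inverse, $R=\Sigma^{-1}-K_M$ is positive semidefinite, and clearly $R\le\Sigma^{-1}$. By stationarity and \eqref{delta},
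\[
\one'R\one=\sum_{k=T-2L}^{T-1}\delta_k\le CLT^{-2d}.
\]
The restriction $u_M$ of $u$ to $M$ satisfies $\|u_M\|\le C\|v\|$ by \eqref{short}, and $\|K_M\one\|^2$ is the value of $m_2$ for length $T-2L$. Therefore
\[
|u'v|\le|u'K_M\one|+|u'R\one|\le CT^{1-4d}+C\,(LT^{-2d})^{1/2}(u'\Sigma^{-1}u)^{1/2}.
\]
With \eqref{god} and \eqref{energy}, this gives
\[
G\le CT^{2-6d}L^{4d-1}+CLT^{-2d}.
\]
The ratio of the second term to the first is of order $(L/T)^{2-4d}\le1$. This proves \eqref{lower}.

For attainment, let $f=f_d$ and $u_t=\min(1,\tau_t/L)\tv_t$. By \eqref{vbound}, $N_d(u)\le CT^{-d}$, and the total variation of $u$, extended by zero, is at most $CT^{-d}L^{-d}$. Lemma~\ref{l2} and summation by parts give
\[
|u(z)|\le CT^{-d}\min\big(|\omega|^{d-1},\,L^{-d}|\omega|^{-1}\big).
\]
Splitting the integral in \eqref{var} at $|\omega|=1/L$, we get $u'\tS^{-1}u\le CT^{-2d}L^{1-4d}$. The weights are at least $1/4$ where $\tau_t\ge T/4$, so $u'\tv\ge cT^{1-4d}$. Thus $1/G\le CT^{6d-2}L^{1-4d}$. \qed

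\section*{Appendix: Proof of Theorem \ref{th4}}

\paragraph{The semicircle taper.} Lemma~\ref{l4} with $\beta=1/2$ shows that its $\ARE$ tends to $\eff_{1/2}(d)$ for every $d\in(0,1/2)$. Put $\lambda=1/2-d$ and
\[
R_n=\prod_{j=1}^{n-1}\frac{(j-\lambda)(j-\frac12)}{(j+2\lambda)(j-\frac12+\lambda)} .
\]
Then $R_1=1$ and $R_n\downarrow0$. The series \eqref{series} becomes $1+\sum_{n\ge1}a_n$, where
\[
a_n=\lambda(2n+\lambda)\left\{\frac{(n-\frac12)R_n}{(n+2\lambda)(n-\frac12+\lambda)}\right\}^2 .
\]
Let $\epsilon_n=(2\lambda+\frac12)/(n-\frac12)$, so that $(n+2\lambda)(n-\frac12+\lambda)/(n-\frac12)=n+3\lambda+\lambda\epsilon_n$. Then
\[
\frac{R_n^2-R_{n+1}^2}{a_n}=\frac{(n+3\lambda+\lambda\epsilon_n)^2-(n-\lambda)^2}{\lambda(2n+\lambda)}
=(4+\epsilon_n)\,\frac{2n+2\lambda+\lambda\epsilon_n}{2n+\lambda}.
\]
This ratio lies in $(4,4+C/n]$, for an absolute constant $C$. Telescoping gives, for every $N$,
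\[
\frac{R_N^2}{4+C/N}\le\sum_{n\ge1}a_n<\frac14 .
\]
For fixed $N$, $R_N\to1$ as $\lambda\to0$. Hence
\begin{equation}\label{45}
\eff_{1/2}(d)>\tfrac45\ \text{ for all }d\in(0,\tfrac12),\qquad\lim_{d\uparrow1/2}\eff_{1/2}(d)=\tfrac45 .
\end{equation}

\paragraph{Arbitrary tapers.} Suppose that $\eta=\eff(w)>0$. Let $\nu$ be any weak limit point of $(\nu_T)$, and work along a subsequence converging to it. Fix $d$, and let $\rho_T$ be the probability measure with mass proportional to $w_{t,T}\tv_t^2$ at $x_t$. Equation \eqref{spec} with $u_t=w_{t,T}\tv_t$ reads
\[
\frac1{\ARE}=\sum_{n<T}\frac1{\kappa_n}\Big(\int Q_{n,T}\,d\rho_T\Big)^2 .
\]
Along a further subsequence, $\rho_T$ converges weakly to some $\rho$. By Fatou's lemma,
\begin{equation}\label{fatou}
\sum_{n\ge0}\frac1{\kappa_n}\Big(\int Q_n\,d\rho\Big)^2\le\frac1\eta .
\end{equation}
For $n\ge1$ we have $\kappa_n\le\kappa_1=1-2d$. So $g_d=\sum_n(\int Q_n\,d\rho)\,Q_n$ converges in $L^2(B)$, and
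\begin{equation}\label{flat}
\int(g_d-1)^2\,dB\le(1-2d)/\eta .
\end{equation}
The measures $\rho$ and $g_d\,dB$ on $[0,1]$ have the same moments, so they are equal.

The measure $\nu_T$ is obtained from $\rho_T$ by reweighting with $\tv_t^{-2}$. By \eqref{vshape}, a constant multiple of this factor differs from $\{x_t(1-x_t)\}^{2d}$ by $O(T^{-2d})$, uniformly in $t$. Hence $\nu$ has a density $k$, and
\[
g_d(x)=c_d\,k(x)\{x(1-x)\}^{-d}\quad\text{almost everywhere},
\]
for a constant $c_d>0$. The function $k$ is the same for every $d$, because $\nu$ is.

The density of $B$ is at least $1/\pi$ for all $d\in(0,1/2)$. So \eqref{flat} implies that $g_d\to1$ in $L^2[0,1]$ as $d\uparrow1/2$, and hence almost everywhere along a sequence. This forces $k(x)\{x(1-x)\}^{-1/2}$ to be constant almost everywhere. Every limit point of $(\nu_T)$ is therefore the semicircle law, which proves the last assertion of the theorem.

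It also follows that $g_d$ is proportional to $\{x(1-x)\}^{1/2-d}$. By \eqref{geg}, the left side of \eqref{fatou} equals $1/\eff_{1/2}(d)$. Thus $\eta\le\eff_{1/2}(d)$ for every $d$, and \eqref{45} gives $\eta\le4/5$. \qed

\end{document}
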